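# A SHORT PROOF OF THE ORDER OF SIMULTANEOUS APPROXIMATION BY NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Hahm and Hong showed that a network with $n$ smooth neurons can approximate a function in $C^r[-1,1]$ with error $O(n^{-r})$ while approximating its derivative with error $O(n^{1-r})$. We give a short proof which uses only calculus and the invertibility of a Vandermonde matrix. We smooth the target function and let the network agree with the smoothed function to order $n-1$ at the origin. One application of Taylor's formula then gives the estimates for all derivatives up to order $r$. No theorem on polynomial approximation is used.

AMS Mathematics Subject Classification : 41A25, 41A28, 41A30

Key words and phrases : Simultaneous Approximation, Approximation Order, Neural Network, Taylor's Formula

## 1. Introduction

We consider the approximation of a function, together with its derivatives, by networks with one hidden layer. Given an activation function $\psi:\mathbb R\to\mathbb R$, let $\Psi_{\psi,n}$ be the class of networks with $n$ neurons,

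$$N(x)=\sum_{i=1}^n c_i\,\psi(a_ix+b_i),\qquad a_i,b_i,c_i\in\mathbb R. \tag{1.1}$$

For continuous $\psi$, Leshno, Lin, Pinkus and Schocken [6] showed that the union of these classes is dense in $C[-1,1]$ exactly when $\psi$ is not a polynomial. For smooth $\psi$, Mhaskar [9] obtained the order of approximation in terms of $n$ by replacing monomials with divided differences of $\psi$. Both subjects are surveyed in [10].

Density in the simultaneous sense was studied by Li [8]. Hahm and Hong [3, Theorem 3.3] proved the following quantitative result. If $\psi\in C^\infty(\mathbb R)$ and none of its derivatives vanishes at a certain point $b$, then for $f\in C^r[-1,1]$ and each $n$ there is $N\in\Psi_{\psi,n}$ with

$$\max_{[-1,1]}|f-N|\le \frac{D_1}{n^r}\qquad\text{and}\qquad \max_{[-1,1]}|f'-N'|\le \frac{D_2}{n^{r-1}}, \tag{1.2}$$

where $D_1$ and $D_2$ do not depend on $n$. Later work includes estimates for all derivatives of the divided differences of $\tanh$ [2], and the corresponding orders in $L^2$ Sobolev norms for certain analytic activation functions with prescribed weights [7].

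The proof in [3] first approximates $f$ and $f'$ by a polynomial and its derivative. This step uses a cosine substitution, Jackson's theorem and de la Vallée Poussin sums. Each monomial is then replaced by a divided difference, whose derivative needs a separate estimate. The shortest alternative known to us quotes a simultaneous Jackson theorem [1, 4] for the first step and adapts the Vandermonde argument of Rolnick and Tegmark [11, Proposition 4.5] for the second. It leaves the main estimate inside the quoted theorem.

In this paper we prove (1.2) without quoting any approximation theorem. The observation behind the proof is that $n$ neurons can take any prescribed derivatives of orders $0,\dots,n-1$ at the origin while their $n$th derivative stays arbitrarily small on $[-1,1]$. The intermediate approximant therefore need not be a polynomial. It only needs a bound on its $n$th derivative, and a convolution on the real line provides one. Since convolution commutes with differentiation, the derivatives of $f$ need no separate treatment.

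The individual devices are known. The small weights come from [9], and the Vandermonde system appears in [11] for polynomial targets. Our smoothing operator is an iterated Boolean sum (see, for example, [5]) formed from the classical Jackson–de la Vallée Poussin kernel. Passing from functions of exponential type to approximation on an interval goes back to Bernstein (see [12]). Smoothing followed by Taylor expansion is used for simultaneous polynomial approximation by Bagby, Bos and Levenberg [1]. Our contribution is to combine these ideas into one direct and elementary proof.

## 2. Preliminaries

In what follows, $n$ and $r$ are positive integers. We write $\|\cdot\|$ for the supremum norm on $[-1,1]$, and $\|\cdot\|_\infty$ and $\|\cdot\|_1$ for the supremum norm and the $L^1$ norm on $\mathbb R$.

If $u\in C^n[-1,1]$ and $u^{(k)}(0)=0$ for $0\le k<n$, then Taylor's formula and the inequality $n!\ge (n/e)^n$ give

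$$\|u^{(j)}\|\le\frac{\|u^{(n)}\|}{(n-j)!}\le n^j\Big(\frac en\Big)^n\|u^{(n)}\|,\qquad 0\le j\le n. \tag{2.1}$$

Put

$$s(t)=\frac{\sin(t/4)}{t/4}=\int_0^1\cos\frac{yt}{4}\,dy,\qquad K(t)=c\,s(t)^4,$$

where $c>0$ is chosen so that $\int_{\mathbb R}K=1$. Since $K(t)=O(t^{-4})$, the number $\mu=\int_{\mathbb R}|t|K(t)\,dt$ is finite. The integral for $s$ shows that $|s^{(k)}|\le4^{-k}$ for all $k\ge0$. The product rule writes $(s^4)^{(n)}$ as a sum of $4^n$ terms, each bounded by $4^{-n}$. Hence $|K^{(n)}|\le c$ for every $n$.

For $\lambda>0$ and a bounded continuous function $u$ on $\mathbb R$, define

$$Tu(x)=\int_{\mathbb R}u(x-t/\lambda)K(t)\,dt=\lambda\int_{\mathbb R}u(y)K(\lambda(x-y))\,dy,\qquad Ru=u-Tu. \tag{2.2}$$

These functions are again bounded and continuous, and they have the following properties.

1. $\|Ru\|_\infty\le2\|u\|_\infty$ and $\|Ru\|_1\le2\|u\|_1$.
2. If $u'$ is bounded and continuous, then $(Ru)'=R(u')$ and $\|Ru\|_\infty\le(\mu/\lambda)\|u'\|_\infty$.
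3. If $u$ is integrable, then $Tu\in C^\infty(\mathbb R)$ and $\|(Tu)^{(n)}\|_\infty\le c\lambda^{n+1}\|u\|_1$ for every $n$.

Property (1) holds because $K\ge0$ and $\int K=1$. For (2), differentiate the first integral in (2.2), and integrate the inequality $|u(x)-u(x-t/\lambda)|\le\|u'\|_\infty|t|/\lambda$ against $K$. For (3), differentiate the second integral $n$ times and use $|K^{(n)}|\le c$. Dominated convergence justifies each differentiation.

## 3. Main results

We begin by smoothing the target function.

**Theorem 3.1.** *For $f\in C^r[-1,1]$ there is a constant $A>0$, depending only on $f$ and $r$, with the following property. For every $\lambda>0$ there is $g\in C^\infty(\mathbb R)$ such that*

$$\|f^{(j)}-g^{(j)}\|\le A\lambda^{j-r}\quad(0\le j\le r)\qquad\text{and}\qquad\|g^{(n)}\|\le A\lambda^{n+1}\quad(n\ge1). \tag{3.1}$$

*Proof.* Continue $f$ beyond $\pm1$ by its Taylor polynomials of degree $r$ at these points, and multiply by a smooth compactly supported function equal to $1$ on $[-1,1]$. Thus we may assume that $f\in C^r(\mathbb R)$ has compact support. Set

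$$g=f-R^rf=T(f+Rf+\dots+R^{r-1}f), \tag{3.2}$$

where the two expressions agree because $T=I-R$. Using property (1) $j$ times and property (2) $r-j$ times, we obtain

$$\|f^{(j)}-g^{(j)}\|_\infty=\|R^r(f^{(j)})\|_\infty\le2^j(\mu/\lambda)^{r-j}\|f^{(r)}\|_\infty .$$

By (1), the sum in (3.2) has $L^1$ norm at most $2^r\|f\|_1$. So (3) gives $g\in C^\infty(\mathbb R)$ and $\|g^{(n)}\|_\infty\le2^rc\,\|f\|_1\lambda^{n+1}$. $\square$

Next we construct a network with prescribed derivatives at the origin.

**Theorem 3.2.** *Let $\psi\in C^\infty(\mathbb R)$ not be a polynomial. For any real numbers $y_0,\dots,y_{n-1}$ and any $\varepsilon>0$, there is $N\in\Psi_{\psi,n}$ such that*

$$N^{(k)}(0)=y_k\quad(0\le k<n)\qquad\text{and}\qquad\|N^{(n)}\|\le\varepsilon. \tag{3.3}$$

*Proof.* Since $\psi$ is not a polynomial, $\psi^{(n)}$ has no zero on some open interval. By Rolle's theorem, each of $\psi,\psi',\dots,\psi^{(n-1)}$ has finitely many zeros there. Choose a point $b$ at which none of them vanishes.

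For $h>0$, put $N(x)=\sum_{i=1}^nc_i\,\psi(ihx+b)$. The conditions $N^{(k)}(0)=y_k$ read

$$\sum_{i=1}^n i^kc_i=\frac{y_k}{h^k\,\psi^{(k)}(b)},\qquad0\le k<n. \tag{3.4}$$

The Vandermonde matrix $(i^k)$ is invertible and does not depend on $h$. So (3.4) has a unique solution, and $c_i=O(h^{1-n})$ as $h\to0$ with all other data fixed. Consequently

$$N^{(n)}(x)=h^n\sum_{i=1}^nc_i\,i^n\,\psi^{(n)}(ihx+b)=O(h)$$

uniformly on $[-1,1]$. Any sufficiently small $h$ gives (3.3). $\square$

We can now prove the main theorem. An activation function satisfying the hypothesis of [3] is not a polynomial, so the cases $j=0$ and $j=1$ below give (1.2).

**Theorem 3.3.** *Let $\psi\in C^\infty(\mathbb R)$ not be a polynomial, and let $f\in C^r[-1,1]$. For every $n$ there is $N\in\Psi_{\psi,n}$ such that*

$$\|f^{(j)}-N^{(j)}\|\le\frac{D}{n^{r-j}},\qquad0\le j\le r, \tag{3.5}$$

*where $D$ depends only on $f$ and $r$.*

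*Proof.* For $n<r$, the network $N=0$ satisfies (3.5) as soon as $D\ge r^r\max_{0\le j\le r}\|f^{(j)}\|$.

Let $n\ge r$, and take $g$ from Theorem 3.1 with $\lambda=n/3$. Take $N$ from Theorem 3.2 with $y_k=g^{(k)}(0)$ and $\varepsilon=A\lambda^{n+1}$. Then (2.1) applies to $g-N$, and $\|(g-N)^{(n)}\|\le2A\lambda^{n+1}$. Together with (3.1), this gives

$$\begin{aligned}
\|f^{(j)}-N^{(j)}\|&\le A\Big(\frac n3\Big)^{j-r}+2A\,n^j\Big(\frac en\Big)^n\Big(\frac n3\Big)^{n+1}\\
&\le\frac{A}{n^{r-j}}\left(3^r+n^{r+1}\Big(\frac e3\Big)^n\right)
\end{aligned}$$

for $0\le j\le r$. Since $e<3$, the last factor is bounded by a constant depending only on $r$. $\square$
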